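# Non-Dominated Two-Sided Lifting of Flow Covers for Mixed Integer Programs with Variable Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one mixed 0-1 inequality whose continuous variables lie between affine functions of the binary variables. For ordinary variable upper bounds, Shebalov and Klabjan lifted the flow cover inequality with a superadditive function taken from an LP relaxation. For every nontrivial cover we give an explicit family of periodic lifting functions that are superadditive on the whole real line and non-dominated. Whenever their function is valid, one of ours is the unique non-dominated function above it, and the two differ as soon as two cover elements exceed the excess of the cover. The lifted inequalities are valid for arbitrary affine lower and upper bounds.

If the continuous variables have wide enough ranges and no lifted weight lies below an explicit negative threshold, we obtain a polynomially separable family of facets that implies our inequalities of large period. Without the threshold, lifting negative weights exactly after the positive ones is NP-hard. For wide ranges and positive constant bounds, we give a fully polynomial scheme that does so up to a prescribed additive error.

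## 1 Introduction

Flow cover inequalities (Padberg et al. (1985)) are standard cutting planes for fixed charge models. They are derived with most variables fixed, and those variables are then lifted back in. Releasing a fixed variable may either consume or free capacity. A function that lifts all variables at once must therefore be superadditive on both sides of the origin.

We work with the set $S$ given by

$$
\begin{aligned}
&\sum_{i\in N}\delta_i x_i+\sum_{j\in K}b_jy_j\le d',\\
&\underline x_i(y)\le x_i\le \overline x_i(y)\quad i\in N,\qquad y\in\{0,1\}^K,
\end{aligned}\tag{1}
$$

where $\delta_i=\pm1$, the bounds are affine functions of $y$, and the data are rational. Its convex hull is denoted by $P$. Shebalov and Klabjan (2006) treat the case $K=N$, $b\ge0$, $0\le x_i\le u_i\pm v_iy_i$, which we call the *basic model*. We cite their theorems by the numbers in the manuscript of February 17, 2005.

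They show that the lifting function of the flow cover inequality is NP-hard to evaluate. Their main result, Theorem 6, lifts an arbitrary cover with a function built from the LP relaxation of the lifting problem. Their Theorem 8 uses a rounding function, for covers with "compatible orders". They expected variable lower bounds, or bounds involving several binary variables, to be beyond the reach of a similar analysis.

The closest other work is that of Gu et al. (1999) and Marchand and Wolsey (1999). They found the function called $\phi$ below and proved it superadditive on the nonnegative half-line; see also Louveaux and Wolsey (2003). Atamtürk et al. (2001) treat additive variable upper bounds with $b=0$, and Shebalov et al. (2015) study sequence dependent lifting in the basic model.

Weights of both signs are usually handled by a rounding function, or in two rounds starting from a seed with one integer variable (Marchand and Wolsey (1999), Atamtürk (2003), Li et al. (2026)). Related families are two-step rounding (Dash and Günlük (2006)) and mingling (Atamtürk and Günlük (2010), Atamtürk and Kianfar (2012)). A flow cover with several large elements is already the outcome of one round. Lifting its positive weights and then its negative weights amounts to three.

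Section 2 puts (1) in a normal form. Section 3 constructs the new lifting functions, proves that they are non-dominated, and gives the lifted inequality for every nontrivial cover of (1) (Theorems 1–3). Corollary 1 compares it with Theorem 6 of Shebalov and Klabjan. Section 4 is restricted to *wide* covers, for which the continuous variables have enough room. It gives facets when the negative weights are not too large (Theorem 4). For arbitrary weights and positive constant bounds, it gives an approximation scheme (Theorem 5) and shows that the exact problem is NP-hard (Theorem 6).

## 2 Valid inequalities

### 2.1 A normal form

For every $i$ we assume that $\underline x_i(y)\le\overline x_i(y)$ for all binary $y$, with strict inequality for at least one $y$. In the basic model these are the standing assumptions of Shebalov and Klabjan. For a vector $e$ and an index set $T$ we write $e(T)=\sum_{j\in T}e_j$.

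Choose a binary vector $y^*$ and, for each $i$, one of the two bounds. Let $x_i^*$ be the value of that bound at $y^*$, and suppose that $(x^*,y^*)$ violates the first constraint of (1) by an *excess* $\lambda>0$. Put $t_j=|y_j-y_j^*|$, and let $s_i$ be the distance from $x_i$ to its chosen bound. This is the bound substitution of Marchand and Wolsey (1999). It is an invertible affine change of variables, and it turns (1) into

$$
\begin{aligned}
&\sum_{j\in K}e_jt_j+s(N\setminus U)\le s(U)-\lambda,\\
&0\le s_i\le\omega_i+\sum_{j\in K}v_{ij}t_j\quad i\in N,\qquad t\in\{0,1\}^K.
\end{aligned}\tag{2}
$$

Here $U$ consists of the indices whose chosen bound is the upper bound on $\delta_ix_i$. We call $e_j$ the *weight* of $j$ and $\omega_i\ge0$ the *constant bound* of $i$. The numbers $e_j$ and $v_{ij}$ may have either sign.

### 2.2 The flow cover inequality

A *cover* consists of the choices above, a set $U_C\subseteq U$, and a set $C\subseteq K$ such that $c_j:=-e_j\ge0$ for $j\in C$. With all other $s_i$ and $t_j$ fixed at zero, the flow cover inequality is

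$$
-\sum_{j\in C}\min\{c_j,\lambda\}\,t_j\le s(U_C)-\lambda.\tag{3}
$$

In the basic model, take $U_C=C$, with $\delta_i=1$ and $(x_i^*,y_i^*)$ maximizing $x_i+b_iy_i$ for $i\in C$. Then $c_i=|b_i\pm v_i|$, and (3) is the inequality of Shebalov and Klabjan. In that model, $d$ denotes the right-hand side left after the variables outside $C$ are fixed.

Let $C^+=\{j\in C:c_j>\lambda\}=\{1,\dots,p\}$, with $c_1\ge\dots\ge c_p$. Throughout, the cover is *nontrivial*, meaning $p\ge1$. Otherwise (3) is just the original constraint. Put

$$
M_k=c_1+\dots+c_k,\qquad a_k=M_k-\lambda\qquad(0\le k\le p).
$$

The continuous variables outside $U$ split into

$$
Z=\{i\notin U:\ \omega_i=0,\ v_{ij}=0\text{ for all }j\in C\},\qquad L=N\setminus(U\cup Z).
$$

If all constant bounds are positive, then $Z=\emptyset$. For $i\in Z$ every $v_{ij}$ is nonnegative. Define

$$
B_j=\{\sigma\in\mathbb R^Z:0\le\sigma_i\le v_{ij}\},\qquad V_j=\sum_{i\in Z}v_{ij},\qquad I_j=[e_j,e_j+V_j].
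$$

We call $I_j$ the *range* of $j$.

**Example.** Consider

$$
\begin{gathered}
x_1+x_2+x_3+x_4+x_5+y_1+2y_2+4y_3+9y_4+4y_5\le25,\qquad x\ge0,\\
x_1\le2+4y_1,\quad x_2\le3+y_2,\quad x_3\le1+y_3,\quad x_4\le1+y_4,\quad x_5\le7+3y_5.
\end{gathered}
$$

For $y^*=(1,1,0,0,1)$ and $x^*=(6,4,0,0,10)$ we get $\lambda=2$, $e=(-5,-3,4,9,-7)$, $U=\{1,2,5\}$ and $Z=\emptyset$. The cover $C=\{1,2\}$ has $d=11$, $M_1=5$ and $M_2=8$. Inequality (3) reads $x_1+x_2-2y_1+y_2\le7$. The orders are not compatible, since $c_1>c_2$ while $b_1<b_2$. $\square$

## 3 Valid inequalities from arbitrary covers via two-sided lifting

### 3.1 Overview of the lifting scheme

We look for valid inequalities of the form

$$
\sum_{j\in K}\pi_jt_j+\sum_{i\in Z}\alpha_is_i\le s(U)-\lambda.\tag{4}
$$

Suppose that $\pi_j$ has been chosen on a set $Q\subseteq K$ whose elements all have $V_j=0$. Define

$$
F_Q(z)=\min_{T\subseteq Q}\big(\max\{z+e(T),-\lambda\}-\pi(T)\big).\tag{5}
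$$

For a continuous function $g$ and $\alpha\in\mathbb R^Z$, let

$$
\pi_j(g,\alpha)=\min_{\sigma\in B_j}\big(g(e_j+\sigma(Z))-\alpha\sigma\big).\tag{6}
$$

If $V_j=0$, this is $g(e_j)$. Recall that $g$ is *superadditive* if $g(z)+g(z')\le g(z+z')$ whenever all three arguments are in its domain. The next statement adapts the principle of Wolsey (1977) and Gu et al. (2000) to (2).

**Proposition 1.** Let $g\le F_Q$ be continuous and superadditive on $\mathbb R$, with $g(0)=0$. If $\pi_j\le\pi_j(g,\alpha)$ for all $j\notin Q$, then (4) is valid for $P$.

*Proof.* Let $(s,t)$ satisfy (2), and let $T$ be the support of $t$. The bounds allow us to write $s_Z=\sum_{j\in T\setminus Q}\sigma^j$ with $\sigma^j\in B_j$. Put $z_j=e_j+\sigma^j(Z)$ and $z=\sum_{j\in T\setminus Q}z_j$. The left-hand side of (4) is at most

$$
\pi(T\cap Q)+\sum_{j\in T\setminus Q}g(z_j)\le\pi(T\cap Q)+F_Q(z)\le\max\{z+e(T\cap Q),-\lambda\}.
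$$

By (2) and $s\ge0$, this is at most $s(U)-\lambda$. $\square$

### 3.2 Lifting functions

The exact lifting function of (3) is

$$
f(z)=\min\Big\{s(U_C)-\lambda+\sum_{j\in C}\min\{c_j,\lambda\}t_j:\ z-\sum_{j\in C}c_jt_j\le s(U_C)-\lambda\Big\}.
$$

The minimum is subject to the bounds in (2), with $t$ binary and zero outside $C$. It is $+\infty$ if there is no solution. Clearly $f$ is nondecreasing.

With $\pi_j=-\lambda$ on $C^+$, the function $\phi=F_{C^+}$ is

$$
\phi(z)=\min_{0\le k\le p}\big((k-1)\lambda+(z-a_k)^+\big).\tag{7}
$$

It equals $-\lambda$ on $(-\infty,-\lambda]$. For $0\le k<p$, it has slope 1 on $[a_k,M_k]$ and equals $k\lambda$ on $[M_k,a_{k+1}]$. It has slope 1 on $[a_p,\infty)$.

**Proposition 2.** We have $f\ge\phi$, and $f(a_k)=\phi(a_k)=(k-1)\lambda$ for $0\le k\le p$.

*Proof.* Take a solution in which exactly $k$ elements of $C^+$ have $t_j=1$. Put $r=s(U_C)+\sum_{j\in C\setminus C^+}c_jt_j$. Then $r\ge(z-a_k)^+$, and the objective value is $(k-1)\lambda+r$. For $z=a_k$, the solution with $s=0$ and $t$ the incidence vector of $\{1,\dots,k\}$ has value $(k-1)\lambda$. $\square$

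Call $g:\mathbb R\to\mathbb R$ *$\tau$-periodic* if $g(z+\tau)=g(z)+g(\tau)$ for all $z$. Write $g\preceq g'$ if $g\le g'$ on $\mathbb R_+$ and $g\ge g'$ on $\mathbb R_-$. We use the following comparison rule.

> If $g$ is $\tau$-periodic, $g'$ is superadditive, and $g\le g'$ on $[0,\tau]$, then $g\le g'$ on $\mathbb R_+$. The same holds for $[-\tau,0]$ and $\mathbb R_-$.

Indeed, for $u\in[0,\tau]$ and an integer $k\ge0$,

$$
g(k\tau+u)=kg(\tau)+g(u)\le kg'(\tau)+g'(u)\le g'(k\tau+u),
$$

and the negative side is symmetric.

Let $g_k$ be $\tau_k$-periodic for $k=1,\dots,r$, and put $\theta_k=\tau_1+\dots+\tau_k$. The *concatenation* of $g_1,\dots,g_r$ is the $\theta_r$-periodic function $g$ with

$$
g(\theta_{k-1}+u)=\sum_{h<k}g_h(\tau_h)+g_k(u)\qquad(0\le u\le\tau_k).
$$

**Lemma 1.** If $g_1\preceq\dots\preceq g_r$ are superadditive, then their concatenation $g$ is superadditive on $\mathbb R$, and $g_1\preceq g$.

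*Proof.* We first establish two estimates:

$$
g(z)\le g_k(z)\qquad(0\le z\le\theta_k),\tag{8}
$$

$$
g(\theta_{k-1}+w)\ge g(\theta_{k-1})+g_k(w)\qquad(0\le w\le\theta_r-\theta_{k-1}).\tag{9}
$$

For (8), replace each function in the definition of $g(z)$ by $g_k$ and use the superadditivity of $g_k$. We prove (9) by downward induction on $k$. It is an equality for $w\le\tau_k$. For $w>\tau_k$,

$$
g(\theta_{k-1}+w)\ge g(\theta_k)+g_{k+1}(w-\tau_k)\ge g(\theta_{k-1})+g_k(\tau_k)+g_k(w-\tau_k),
$$

and the last two terms add up to $g_k(w)$ by periodicity.

By periodicity of $g$, it suffices to check superadditivity for $0\le z\le z'\le\theta_r$. Suppose first that $z+z'\le\theta_r$, and write $z'=\theta_{k-1}+u$ with $0\le u\le\tau_k$. Since $z\le\theta_k$, (9) and (8) give

$$
g(z+z')\ge g(\theta_{k-1})+g_k(u+z)\ge g(z')+g_k(z)\ge g(z')+g(z).
$$

Now suppose that $z+z'>\theta_r$. The reflections $\tilde g_k(w)=g_k(-w)$ are periodic and superadditive, and $\tilde g_r\preceq\dots\preceq\tilde g_1$. Their concatenation in this order is $w\mapsto g(-w)$. The first case, applied to it at $\theta_r-z$ and $\theta_r-z'$, gives

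$$
g(z-\theta_r)+g(z'-\theta_r)\le g(z+z'-2\theta_r).
$$

Adding $2g(\theta_r)$ proves superadditivity.

Finally, $g_1=g$ on $[0,\tau_1]$, and (8) for the reflections gives $g\le g_1$ on $[-\theta_r,0]$. The comparison rule yields $g_1\preceq g$. $\square$

**Definition 1.** Let $\mathcal T=\{M_1,\dots,M_{p-1}\}\cup[M_p,\infty)$. For $\tau\in\mathcal T$, let $g_\tau$ be the $\tau$-periodic function that equals $\phi$ on $[0,\tau]$:

$$
g_\tau(z)=\lfloor z/\tau\rfloor\,\phi(\tau)+\phi\big(z-\lfloor z/\tau\rfloor\tau\big).
$$

**Theorem 1.** For every $\tau\in\mathcal T$, the function $g_\tau$ is superadditive on $\mathbb R$. It satisfies $g_\tau\le\phi\le f$, and $g_\tau=\phi$ on $[-\lambda,\tau]$. If $M_p\le\tau\le\tau'$, then $g_\tau\preceq g_{\tau'}$.

*Proof.* For $c\ge\lambda$, let $\psi_c$ be the $c$-periodic function equal to $(z-c+\lambda)^+$ on $[0,c]$. This is the mixed integer rounding function. It is superadditive: for $z,z'\in[0,c]$, use its convexity on $[0,c]$ if $z+z'\le c$, and otherwise its convexity on $[-c,0]$ at $z-c$ and $z'-c$.

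Let $c\ge c'\ge\lambda$. On $[-c',0]$, both $\psi_c$ and $\psi_{c'}$ equal $\max\{z,-\lambda\}$. On $[0,c]$ we have $\psi_{c'}(z)\ge0$ and

$$
\psi_{c'}(z)\ge\psi_{c'}(c)-(c-z)\ge z-c+\lambda.
$$

Hence $\psi_c\preceq\psi_{c'}$ by the comparison rule.

The function $g_{M_k}$ is the concatenation of $\psi_{c_1},\dots,\psi_{c_k}$, so it is superadditive by Lemma 1. For $M_p\le\tau<\tau'$, the function $g_{\tau'}$ is the concatenation of $g_\tau$ and the identity, the latter taken with period $\tau'-\tau$. Since $g_\tau$ has slopes 0 and 1, it precedes the identity in the order $\preceq$. Lemma 1 with $\tau=M_p$ shows that every such $g_{\tau'}$ is superadditive. With general $\tau\ge M_p$ it then gives $g_\tau\preceq g_{\tau'}$.

Since $\phi$ has slope 1 on $[\tau-\lambda,\tau]$, we have $g_\tau(z)=z=\phi(z)$ on $[-\lambda,0]$. Monotonicity gives $g_\tau\le-\lambda=\phi$ further left. For $z\ge0$, take $\tau'\ge\max\{z,\tau,M_p\}$. The comparison rule gives $g_\tau(z)\le g_{\tau'}(z)=\phi(z)$. $\square$

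The first member, $g_{M_1}=\psi_{c_1}$, is the two-sided function of Gu et al. (1999). When $c_2=\dots=c_k$, the function $g_{M_k}$ is of the two-step rounding type. Although $f$ is hard to evaluate and may exceed $\phi$, no member of the family can be improved.

**Theorem 2.** Let $\tau\in\mathcal T$, and let $J$ be either $\mathbb R$ or $(-\infty,d]$ with $d\ge\tau$. Let $g\le f$ be superadditive on $J$, and suppose that

$$
g(z)\ge z\ \text{ on }[-\lambda,0],\qquad g(\tau)\ge\phi(\tau),\qquad g(-\tau)\ge-\phi(\tau).
$$

Then $g\le g_\tau$ on $J$. In particular, $g_\tau$ is *non-dominated*: it is the only superadditive $g$ on $J$ with $g_\tau\le g\le f$.

*Proof.* Superadditivity extends $g(z)\ge z$ to all $z\le0$. Let $z\in[0,\tau]$ and $0\le k\le p$. If $z\le a_k$, then $g(z)\le f(z)\le f(a_k)=(k-1)\lambda$. If $z>a_k$, then

$$
g(z)\le g(a_k)-g(a_k-z)\le(k-1)\lambda+z-a_k.
$$

By (7), $g\le\phi=g_\tau$ on $[0,\tau]$. For arguments in $J$, superadditivity also gives

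$$
g(z-\tau)\le g(z)-\phi(\tau),\qquad g(z+\tau)\le g(z)+\phi(\tau).
$$

These carry the bound to all of $J$. Every $g\ge g_\tau$ meets the three displayed conditions of the theorem, which proves the last claim. $\square$

### 3.3 The lifted flow cover inequality

**Theorem 3.** For every nontrivial cover of (1), every $\tau\in\mathcal T$ and every $\alpha\in\mathbb R^Z$, the inequality

$$
-\sum_{j\in C}\min\{c_j,\lambda\}t_j+\sum_{j\notin C}\pi_j(g_\tau,\alpha)\,t_j+\sum_{i\in Z}\alpha_is_i\le s(U)-\lambda\tag{10}
$$

is valid for $P$. Its coefficients can be computed in polynomial time. In the basic model, each takes $O(p)$ evaluations of $g_\tau$.

*Proof.* Apply Proposition 1 with $Q=C^+$ and $g=g_\tau$. For $j\in C\setminus C^+$ we have $V_j=0$ and $g_\tau(e_j)=-c_j$. This gives (10).

For a given value of $\sigma(Z)$, the best $\sigma$ in (6) fills its coordinates in order of nonincreasing $\alpha_i$. Thus, if $V_j>0$, the range $I_j$ splits into at most $|Z|$ intervals, and into one in the basic model. On each interval we minimize $g_\tau$ minus an affine function. This difference changes by a constant under a shift by $\tau$, so a minimum occurs within distance $\tau$ of an end of the interval. It suffices to test the two ends and $O(p)$ breakpoints. $\square$

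### 3.4 A note on the inequalities of Shebalov and Klabjan

Consider the basic model. Here $d\ge a_p$, because $d+\lambda$ is the sum over $C$ of the maxima of $x_i+b_iy_i$, and each maximum is at least $c_i$.

The function in their Theorems 5 and 6, which we denote by $g^{\mathrm{LP}}$, has domain $(-\infty,d]$. It is $d$-periodic and interpolates $\phi$ linearly between the points $0,a_1,\dots,a_p,d$. (Their list $c_1,\dots,c_p$ omits the elements with bound $u_i-v_iy_i$ and $v_i-b_i>\lambda$. We include them, since otherwise the function exceeds $f$ at $a_p$.) When all ranges lie in $(-\infty,d]$, their construction gives inequalities (4) with $\pi_j\le\pi_j(g^{\mathrm{LP}},\alpha)$ for $j\notin C$.

**Corollary 1.**

1. If $d<M_p$, then $g^{\mathrm{LP}}(-\lambda)>f(-\lambda)$, so $g^{\mathrm{LP}}$ is not a valid lifting function.
2. If $d\ge M_p$, then $g_d$ is the greatest superadditive function between $g^{\mathrm{LP}}$ and $f$. It is strictly larger than $g^{\mathrm{LP}}$ on $(a_k,a_{k+1})$ for $1\le k<p$, and on the translates of these intervals by $-d,-2d,\dots$
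3. If $d\ge M_p$ and all ranges lie in $(-\infty,d]$, then (10) with $\tau=d$ dominates, coefficient by coefficient, the inequality lifted with $g^{\mathrm{LP}}$ and the same $\alpha$.

*Proof.* The slopes of $g^{\mathrm{LP}}$ are at most 1, and the slope just left of $a_p-d$ is smaller than 1. If $d<M_p$, then $-\lambda<a_p-d\le0$. Hence $g^{\mathrm{LP}}(-\lambda)>-\lambda=f(-\lambda)$.

Let $d\ge M_p$. The function $\phi$ is linear on $[0,a_1]$ and on $[a_p,d]$. On each interval $[a_k,a_{k+1}]$ between them it is concave and not linear. So $g^{\mathrm{LP}}\le g_d$, strictly where claimed. Moreover, $g^{\mathrm{LP}}(z)=z$ on $[-\lambda,0]$ and $g^{\mathrm{LP}}(\pm d)=\pm\phi(d)$. Theorem 2 therefore applies to every superadditive $g$ with $g^{\mathrm{LP}}\le g\le f$. Part 3 follows from (6). $\square$

Thus Theorem 5 of that manuscript needs the hypothesis $d\ge M_p$, and its non-dominance claim fails for $p\ge2$. The function in their Theorem 8 is $g_{M_1}$, and Theorem 3 uses it without compatible orders.

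**Example (continued).** Inequality (10) reads

$$
x_1+x_2+x_5-2y_1+y_2-3y_5+\pi_3y_3+\pi_4y_4+\pi_5(1-y_5)\le14.
$$

| Function | $\pi_3$ | $\pi_4$ | $\pi_5$ |
|---|---|---|---|
| $g^{\mathrm{LP}}$ | $2/3$ | $5$ | $-19/3$ |
| $g_{11}$ | $1$ | $5$ | $-6$ |
| $g_5$ (rounding) | $1$ | $3$ | $-4$ |
| $g_8$ | $1$ | $4$ | $-4$ |

The second row strictly dominates the first, and the fourth strictly dominates the third. $\square$

## 4 Facets from wide covers

Let $\bar e=\max\{0,\max_j(e_j+V_j)\}$.

**Definition 2.** The cover is *wide* if

1. $\sum_{i\in U}\big(\omega_i+\sum_jv_{ij}t_j\big)>\lambda+\bar e$ for every binary $t$,
2. $\omega_i>0$ for all $i\in U$, and
3. each $i\in L$ has $\omega_i+v_{ij}>0$ for some $j\in C^+$.

These conditions can be checked in linear time. The third always holds in the basic model.

### 4.1 The lifting function after the heavy weights

In this section, $\tau$ is the maximum of $M_p$ and of the numbers $e_j+V_j$ with $V_j>0$. The *heavy* indices are

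$$
H=\{j:V_j=0,\ e_j\ge\tau\}.
$$

Let $h_1\ge\dots\ge h_q$ be their weights, where $q=0$ is allowed. Put $E_k=h_1+\dots+h_k$ and $E=E_q$. From now on we fix

$$
Q=C^+\cup H,\qquad\pi_j=-\lambda\ \ (j\in C^+),\qquad\pi_j=\phi(e_j)\ \ (j\in H).
$$

Write $F=F_Q$, and let $G$ be the concatenation of $g_\tau,g_{h_q},\dots,g_{h_1}$.

**Proposition 3.** The function $G$ is superadditive on $\mathbb R$, and $G\le F$, with equality on $[-E-\lambda,\tau]$. The function $F$ is constant to the left of this interval and has slope 1 to its right.

*Proof.* Superadditivity follows from Theorem 1 and Lemma 1. By (5),

$$
F(z)=\min_{T\subseteq H}\big(\phi(z+e(T))-\pi(T)\big).
$$

The difference $e_j-\pi_j$ is the same for all $j\in H$, and $\phi(w)-w$ is nonincreasing. So among sets of size $k$, the $k$ largest weights are best. Hence $F=\min_{0\le k\le q}\Phi_k$, where

$$
\Phi_k(z)=\phi(z+E_k)-\phi(h_1)-\dots-\phi(h_k).
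$$

With $w=z+E_{k-1}$,

$$
\Phi_k(z)-\Phi_{k-1}(z)=\phi(w+h_k)-\phi(h_k)-\phi(w).
$$

For $w\ge-\lambda$ we have $w+h_k\ge a_p$, so this difference equals $w-\phi(w)$. It is therefore zero on $[-\lambda,0]$ and nonnegative for $w\ge0$. For $w\le-\lambda$ it is at most zero, by monotonicity of $\phi$.

It follows that $F=\phi$ on $\mathbb R_+$, that $F=\Phi_k$ on $[-E_k,-E_{k-1}]$, and that $F=\Phi_q$ on $(-\infty,-E]$. On $[-E,\tau]$ these are the values of $G$. On $[-E-\lambda,-E]$ both functions have slope 1. The formulas also give the stated behavior of $F$ outside $[-E-\lambda,\tau]$. Since $G$ has slopes 0 and 1, we have $G\le F$ there. $\square$

Width ensures that the minima in (5) come from feasible points.

**Lemma 2.** Let the cover be wide. Let $Q'\subseteq K$ be a set on which $V_k=0$, and on which $\pi_k\le e_k$ whenever $e_k>0$. For every $j\notin Q'$ and $\sigma\in B_j$ there is a feasible point with $t_j=1$, $t=0$ outside $Q'\cup\{j\}$, $s_Z=\sigma$ and $s_L=0$, at which the slack of (4) is

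$$
F_{Q'}(e_j+\sigma(Z))-\alpha\sigma-\pi_j.
$$

*Proof.* Let $z=e_j+\sigma(Z)\le\bar e$, and let $T$ be an inclusion-minimal minimizer for $F_{Q'}(z)$. If $z+e(T)>\bar e$, then $T$ contains some $k$ with $0<e_k\le\bar e$. Deleting $k$ changes the objective by $\pi_k-e_k\le0$, contrary to minimality. So $z+e(T)\le\bar e$.

Let $t$ be the incidence vector of $T\cup\{j\}$. By condition 1 of Definition 2, we can take $s(U)=\max\{z+e(T),-\lambda\}+\lambda$. With $s_Z=\sigma$ and $s_L=0$, this point satisfies (2) and has the stated slack. $\square$

### 4.2 Facet-defining lifted inequalities

Let

$$
R=\{j\notin C^+:e_j<-E-\lambda\}.
$$

Let $\Pi$ be the set of vectors $(\alpha,(\pi_j)_{j\notin Q})$ such that

$$
\pi_j+\alpha\sigma\le G(e_j+\sigma(Z))\qquad(j\notin Q,\ \sigma\in B_j).\tag{11}
$$

The breakpoints of $G$ cut each $B_j$ into finitely many polytopes, and it suffices to impose (11) at their vertices. So $\Pi$ is a nonempty rational polyhedron. It contains no line, because each $i\in Z$ has $v_{ij}>0$ for some $j\notin Q$.

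**Theorem 4.** Suppose that the cover is wide and $R=\emptyset$. Consider the inequalities (4) with the coefficients on $Q$ fixed as above.

1. Such an inequality is valid for $P$ if and only if $(\alpha,\pi)\in\Pi$. It defines a facet of $P$ if and only if $(\alpha,\pi)$ is a vertex of $\Pi$.
2. Given a rational point that satisfies $0\le t\le1$ and the bounds in (2), a most violated one of these facets can be found in polynomial time.
3. Together with those bounds, these facets imply every inequality (10) of period $d\ge\max\{M_p,\bar e\}$.

*Proof.* Since $R=\emptyset$, every range $I_j$ with $j\notin Q$ lies in $[-E-\lambda,\tau]$, where $G=F$. So (11) is sufficient for validity by Proposition 1, and necessary by Lemma 2.

Let $(\alpha,\pi)$ be a vertex of $\Pi$. Suppose that

$$
\sum_{i\in N}\mu_is_i+\sum_{j\in K}\nu_jt_j=\nu_0
$$

holds on the face defined by (4). We use four groups of tight points. Coordinates that are not mentioned are zero.

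a) The points with $t=0$ and $s(U)=\lambda$ are tight. By width, one of them has $0<s_i<\omega_i$ for all $i\in U$. Hence $\mu$ is constant on $U$. After subtracting a multiple of (4), we may assume that $\mu=0$ on $U$. Then $\nu_0=0$.

b) For $j\in C^+$, the point with $t_j=1$ is tight, so $\nu_j=0$. The first constraint of (2) has slack $c_j-\lambda>0$ there. By condition 3 of Definition 2, each $s_i$ with $i\in L$ can be increased slightly at one of these points. Hence $\mu=0$ on $L$.

c) For $j\in H$, Lemma 2 with $Q'=C^+$ gives a tight point. Hence $\nu_j=0$.

d) For each pair $(j,\sigma)$ at which (11) is an equality, Lemma 2 with $Q'=Q$ gives a tight point. Hence $\nu_j+\sum_{i\in Z}\mu_i\sigma_i=0$. At a vertex of $\Pi$, this homogeneous system has only the zero solution.

So the face has dimension $|N|+|K|-1$. A point with $t=0$ and $s(U)$ slightly above $\lambda$ is feasible and not tight. Thus $P$ is full-dimensional and the face is a facet.

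A point of $\Pi$ that is not a vertex is the midpoint of two others. The corresponding valid inequalities have the same coefficients on $U$, so they are not proportional. Their average does not define a facet. This proves part 1.

A point as in part 2 has $s_Z=\sum_{j\notin Q}t_j\sigma^j$ with $\sigma^j\in B_j$. Every recession direction $(\alpha',\pi')$ of $\Pi$ satisfies $\pi'_j+\alpha'\sigma\le0$ on $B_j$. Therefore

$$
\sum_{j\notin Q}\pi'_jt_j+\alpha's_Z\le0,
$$

and the violation of (4) is maximized over $\Pi$ at a vertex.

The function $G$ has $O(p(q+1))$ breakpoints in $[-E-\lambda,\tau]$. So the sorting argument in the proof of Theorem 3 separates (11) in polynomial time. Polynomial separation over a pointed rational polyhedron, described by inequalities of polynomial encoding length, yields an optimal vertex in polynomial time whenever the optimum is finite (Grötschel et al. (1988)). This proves part 2.

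An inequality as in part 3 is valid and has the prescribed coefficients on $Q$, since $g_d=\phi$ on $[0,\bar e]$. By part 1 it is a point of $\Pi$. Its violation is therefore at most that of some vertex. $\square$

In the basic model, $\Pi$ is a product of polyhedra of dimension at most two. Its vertices are obtained by taking $\pi_j=G(e_j)$ when $V_j=0$, and one edge of the lower convex envelope of $G$ on $I_j$ for each $j\in Z$. If $Z=\emptyset$ there is exactly one vertex, and it dominates the inequalities of part 3 coefficient by coefficient.

**Example (continued).** The sum in Definition 2 is at least $12>\lambda+\bar e=11$, and the cover is wide. We have $\tau=8$, $H=\{4\}$, $E=9$ and $R=\emptyset$. Since $G(4)=1$ and $G(-7)=-5$, we get $(\pi_3,\pi_4,\pi_5)=(1,5,-5)$. This is the facet

$$
x_1+x_2+x_5-2y_1+y_2+y_3+5y_4+2y_5\le19.
$$

It dominates the first two rows of the table. Lifting the negative weight first amounts to adding index 5 to the cover. That gives the facet with coefficients $(0,2,-2)$, which dominates none of the rows. $\square$

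### 4.3 Arbitrary negative weights

We now allow $R\ne\emptyset$, but assume $Z=\emptyset$. Then $\tau=M_p$.

**Theorem 5.** Let the cover be wide, let $Z=\emptyset$, and let $d\ge\max\{M_p,\bar e\}$ and $0<\varepsilon\le1$ be rational. In time polynomial in the input size and $1/\varepsilon$, one can compute a valid inequality (4) with the following properties.

1. It dominates inequality (10) of period $d$, and $\pi_j=\phi(e_j)$ for every positive weight.
2. No $\pi_j$ with $j\notin R$ can be increased without losing validity.
3. No $\pi_j$ with $j\in R$ can be increased by more than $\varepsilon\lambda$ without losing validity.

If its subproblems are solved exactly, the same procedure gives a facet of $P$ with property 1.

The proof needs one more lemma.

**Lemma 3.** Let $A,B>0$. Let $\Phi$ be nondecreasing and constant on $(-\infty,-A]$, with $\Phi(0)=0$. Let $g\le\Phi$ be superadditive on $\mathbb R$, with equality on $[-A,B]$. Let $X$ be a finite set in which each index has either $e_j\le0$ and arbitrary $\pi_j$, or $0<e_j\le B$ and $\pi_j=g(e_j)$. Then

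$$
\Phi'(z)=\min_{T\subseteq X}\big(\Phi(z+e(T))-\pi(T)\big)
$$

satisfies $\Phi'(u)\ge\Phi'(0)+g(u)$ for all $u\le0$.

*Proof.* Let $T$ attain $\Phi'(u)$. If $e(T)\le-A$, then $\Phi'(0)\le\Phi(e(T))-\pi(T)=\Phi'(u)$. The claim follows because $g(u)\le\Phi(u)\le0$.

Otherwise, delete indices of positive weight from $T$, one at a time, for as long as the total weight exceeds $B$. The remaining set $T'$ has $-A\le e(T')\le B$. Hence

$$
\Phi(u+e(T))\ge g(u+e(T))\ge g(u)+\Phi(e(T'))+\pi(T\setminus T').
$$

Subtracting $\pi(T)$ proves the claim. $\square$

*Proof of Theorem 5.* Split $K\setminus(Q\cup R)$ into the set $K_+$ of indices with positive weight and the remainder $K_-$. On both sets put $\pi_j=G(e_j)=F(e_j)$.

Process the indices of $R$ in any order. Let $R'$ be the set already processed, and let $F'=F_{Q\cup K_+\cup R'}$. We maintain $F'(0)=0$. This holds initially because $G\le F$ is superadditive.

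Apply Lemma 3 twice: to $(\Phi,g)=(F,G)$ with $X=K_+\cup R'$, and to $(\Phi,g)=(\phi,g_d)$ with $X=H\cup K_+\cup R'$. In both cases $\Phi'=F'$, so

$$
F'(u)\ge\max\{G(u),g_d(u)\}\qquad(u\le0).\tag{12}
$$

For the next $j\in R$, compute a number in $[F'(e_j)-\varepsilon\lambda,F'(e_j)]$ as explained below. Let $\pi_j$ be the larger of that number and $g_d(e_j)$. By (12), $\pi_j$ is still in this interval. In particular $\pi_j\le F'(e_j)$, which preserves $F'(0)=0$.

*Validity.* At the end, (12) gives $F'(e(T))\ge G(e(T))\ge\pi(T)$ for all $T\subseteq K_-$. So $F_K(0)\ge0$. A feasible point with support $T$ has $s(U)-\lambda\ge\max\{e(T),-\lambda\}$, and hence satisfies (4).

*Properties 1–3.* Property 1 holds by construction outside $K_-$. On $K_-$ we have $\pi_j=F(e_j)\ge F'(e_j)\ge g_d(e_j)$.

For $j\in C^+$, the point in step b) of the proof of Theorem 4 is tight. For every other $j$, Lemma 2 gives a feasible point with $t_j=1$. We take $Q'=C^+$ for $j\in H$, take $Q'=Q$ for $j\in K_+\cup K_-$, and take $Q'=Q\cup K_+\cup R'$ for the next $j\in R$. The slack is zero for $j\notin R$ and at most $\varepsilon\lambda$ for $j\in R$. This proves properties 2 and 3.

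With exact values, all these points are tight. After steps a) and b) of the proof of Theorem 4, they force $\nu_j=0$ one index at a time, so the inequality defines a facet.

*Computation.* Let $n=|K|$ and $\Lambda=\lambda+\pi(H)$, so that $F=-\Lambda$ on $(-\infty,-E-\lambda]$. On $K_+$ we have $0\le\pi_j\le n\lambda$. By induction, each $j\in R$ satisfies

$$
-\Lambda-\pi(K_+)\le F'(e_j)\le-\Lambda,
$$

because the earlier coefficients on $R$ are negative. Hence $|\pi_j+\Lambda|\le(n^2+1)\lambda$ on $R$.

We use profit rounding, as in Ibarra and Kim (1975). Put $\rho=\varepsilon\lambda/n$. Round $\pi_j$ up to $\tilde\pi_j\in\rho\mathbb Z$ on $K_+$, and to $\tilde\pi_j\in-\Lambda+\rho\mathbb Z$ on $R'$. For $T\subseteq K_+\cup R'$, the sum $\tilde\pi(T)$ takes $O(n^5/\varepsilon)$ values. Dynamic programming finds the least $e(T)$ for each value. Since $F$ is nondecreasing and known explicitly, this gives

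$$
\min_T\big(F(e_j+e(T))-\tilde\pi(T)\big),
$$

which lies in $[F'(e_j)-\varepsilon\lambda,F'(e_j)]$. $\square$

Unless P = NP, the error in Theorem 5 cannot be removed, and the threshold $M_p$ for heavy weights cannot be lowered by a constant factor. For hardness of sequential lifting in the pure 0-1 case, see Chen and Dai (2021).

**Theorem 6.** Fix a rational $\gamma\in(0,1)$. Consider wide covers in the basic model with $Z=\emptyset$ and exactly one negative weight outside $C$. Give every positive weight the coefficient $\phi(e_j)$. It is NP-hard to compute the largest valid coefficient of the remaining index. This holds even if all positive weights are at least $(1-\gamma)M_p$, and the absolute value of the remaining weight is at most $\lambda$ plus their sum.

The proof is in Appendix A.

## 5 Conclusion

Repeating the classical flow cover lifting function with any period in $\mathcal T$ gives a non-dominated superadditive function on the whole line. This holds for every nontrivial cover, and for bounds that depend affinely on any number of binary variables. In the basic model, the period $d$ gives the best superadditive improvement of the function of Shebalov and Klabjan whenever that function is valid.

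Our facet results require wide covers. The approximation scheme also requires $Z=\emptyset$, and we do not know whether this can be dropped. We have not classified all non-dominated two-sided functions, nor tested the inequalities computationally.

## A Proof of Theorem 6

We reduce from SUBSET SUM. The input consists of positive integers $w_1,\dots,w_m$ and an integer target $w_0$ with $1\le w_0\le\sum_{i=1}^mw_i$. Put

$$
W=1+\sum_{i=1}^mw_i,\qquad\kappa=\lceil8m/\gamma\rceil,\qquad p=\kappa+7m,\qquad\lambda=W(p+1)^2,
$$

and let $k_i=\kappa+7(i-1)$ for $1\le i\le m$. For $0\le k\le p$, define $\eta_k=Wk^2+w_i$ if $k=k_i$, and $\eta_k=Wk^2$ otherwise.

We have $\eta_0=0$, $\eta_1=W$ and $\eta_p<\lambda$. The second differences of $\eta$ are at least $2W-2\max_iw_i>0$. So the numbers

$$
c_k=2\lambda-(\eta_k-\eta_{k-1})\qquad(1\le k\le p)
$$

decrease and exceed $\lambda$. They form the cover, and $M_k=2k\lambda-\eta_k$.

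For each $i$ and each *level* $k\in k_i+\{0,1,2,4,5,6\}$, create an index of weight

$$
2(k\lambda-\eta_k)=M_k-\eta_k\in(a_k,M_k).
$$

Its coefficient under $\phi$ is $k\lambda-\eta_k$, which is half its weight. The weight is at least $2(\kappa-1)\lambda\ge(1-\gamma)2p\lambda\ge(1-\gamma)M_p$.

The last index has weight $-2A-\lambda$, where

$$
A=\sum_{i=1}^m\ \sum_{r\in\{1,2,6\}}\big((k_i+r)\lambda-W(k_i+r)^2\big)-w_0>0.
$$

The number $2A$ is less than the sum of the positive weights.

To realize these data in the basic model, take $\delta_j=1$, $b_j=|e_j|$, $v_j=0$ and $u_j=2\lambda+M_p$ for every index. Let $(x_j^*,y_j^*)$ be $(u_j,1)$ for negative weights and $(0,0)$ for positive weights. Choose $d'$ so that the excess is $\lambda$. The cover is wide, $Z=\emptyset$, and the instance has polynomial size.

By Lemma 2 and the validity argument in the proof of Theorem 5, the largest valid coefficient of the last index is

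$$
\pi^*=\min_T\big(\phi(z_T)-e(T)/2\big),\qquad z_T=e(T)-2A-\lambda,
$$

where $T$ ranges over the sets of indices of positive weight. By (7),

$$
\phi(z)-\frac z2=\frac12\min_{0\le k\le p}\big(\eta_k-\lambda+|z-a_k|\big).
$$

This is at least $-\lambda/2$, with equality only at $z=a_0=-\lambda$. Since $e(T)/2=z_T/2+A+\lambda/2$, we get $\pi^*\ge-A-\lambda$. Equality holds exactly when $e(T)/2=A$ for some $T$.

Suppose that such a $T$ exists. Reducing modulo $W$ shows that the numbers $w_i$ whose level $k_i$ is in $T$ sum to $w_0$ modulo $W$. Both this sum and $w_0$ lie in $[0,W)$, so they are equal.

Conversely, suppose that $\sum_{i\in Y}w_i=w_0$. Take the levels $k_i+\{0,4,5\}$ for $i\in Y$, and $k_i+\{1,2,6\}$ for $i\notin Y$. These triples are a classical Prouhet–Tarry–Escott pair: both have sum 9 and sum of squares 41. Hence $e(T)/2=A$.

Thus $\pi^*=-A-\lambda$ if and only if the SUBSET SUM instance has a solution. $\square$
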